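# Inference for Dense Change-Points Beyond the Mean: A Dichotomy for Scalar Z-Parameters and the Minimax Rate for Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on U-statistics detect a change of squared size $\sqrt p/n$ in the mean of $p$ weakly dependent coordinates, whatever the relation between $p$ and the sample size $n$. We ask which other parameters share this property. We consider coordinatewise parameters defined by a bounded estimating function whose expectation is strongly monotone and Hölder smooth of order $s>1$. Changes are separated by a fixed fraction of the sample. All other features of the distribution may vary over time, also under the null.

For a scalar parameter on a convex model we prove a dichotomy. If the parameter is a one-to-one function of a ratio of two means, the rate $\sqrt p/n$ is attainable for all $p$. Otherwise, for every fixed $n$, any test needs squared size at least of order $p^{3/4}$ as $p\to\infty$.

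For parameters of any fixed dimension we construct a test with rate $\sqrt p/n+p\{n\min(n,\log np)\}^{-s}$, and show that this rate is minimax for marginal quantiles. Quantile changes are thus detectable at the rate of mean changes if and only if $p=O(n^{2s-2}\log^{2s}n)$. The minimax result extends to arbitrary cross-sectional dependence through an effective dimension $d$, and to geometrically $\beta$-mixing series when $\log d\le n^{1/3}$. For independent observations below the threshold, under weak cross-sectional dependence and limited time variation, a self-normalized version of the test has a pivotal limit.

## 1. Introduction

Let $Y_t=(Y_{t1},\dots,Y_{tp})$, $t=1,\dots,n$, be observed, and let $F_{tj}$ be the law of $Y_{tj}$. For a functional $\theta$, such as the median, put $\theta_t=(\theta(F_{t1}),\dots,\theta(F_{tp}))$. Fix $\epsilon\in(0,1/3]$. We test

$$\mathcal H_0:\ \theta_1=\dots=\theta_n$$

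against

$$\mathcal H_1(\rho):\ t\mapsto\theta_t\text{ is constant on pieces of length at least }\epsilon n,\text{ and some jump }\delta\text{ has }|\delta|^2\ge\rho .$$

Neither hypothesis requires the laws $F_{tj}$ to stay the same while $\theta_t$ does. A test for a change in the median should not reject because the skewness has changed.

For the mean the problem is well understood. Wang, Zhu, Volgushev and Shao (2022) combined the U-statistic of Chen and Qin (2010) with the self-normalization of Shao and Zhang (2010). For independent observations with covariance $\Sigma$, their test is consistent when $n|\delta|^2/\|\Sigma\|_F\to\infty$. Under weak cross-sectional dependence this is the rate $\sqrt p/n$, and it holds with no upper bound on $p$ in terms of $n$. Minimax results for mean changes are given by Enikeeva and Harchaoui (2019), Liu, Gao and Samworth (2021) and Li, Chen, Wang and Yu (2023).

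Wang et al. (2022) left open the extension to other high-dimensional parameters, and named the vector of marginal quantiles as an example. Later robust procedures use spatial signs [Jiang, Wang and Shao (2023)], general two-sample kernels [Liu and Liu (2026)] or ranks [Zhao and Feng (2026)]. Their target is the expectation of a kernel or the whole marginal distribution, so they do not address $\mathcal H_0$ for a quantile. The obstacle is bias. A sample quantile has a bias that depends on the shape of the distribution, and a quadratic statistic adds up $p$ squared biases.

A related accumulation occurs in panel quantile regression. Galvao, Gu and Volgushev (2020) give growth conditions under which it is negligible, and Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) study its leading term. Bonhomme, Jochmans and Weidner (2026) remove such biases to any fixed order in likelihood models. These results concern particular estimators. They do not say whether a growth condition is unavoidable for a change-point test.

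This article makes three contributions.

1. **Which parameters need a growth condition.** Among scalar parameters satisfying Assumption 3.1 on a convex model, the rate $\sqrt p/n$ holds for all $p$ exactly for one-to-one functions of a ratio of means (Theorem 3.3). Every other parameter needs a growth condition, even if its estimating function is analytic.
2. **What the condition is for quantiles.** We give a test for all parameters satisfying Assumption 3.1, including quantile regression coefficients (Theorem 3.4). For quantiles it is minimax optimal up to constants, for all large $n$, every $p$ and every level of cross-sectional dependence (Theorem 3.5). With Lipschitz densities and weakly dependent coordinates, the transition is at $p\asymp n^2\log^4n$.
3. **Calibration and serial dependence.** Below the transition, and under the additional Assumption 3.7, self-normalization gives a pivotal limit although the distribution varies under the null (Theorem 3.8). The minimax rate is unchanged for nonstationary, geometrically mixing series when the logarithm of the effective dimension is at most $n^{1/3}$ (Theorem 4.2).

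Several ideas are borrowed. Pairing polynomial estimators with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Wu and Yang (2016). The link between unbiasedness and polynomial functionals is due to Halmos (1946) and Bickel and Lehmann (1969). Linnik (1968) brought algebraic methods to testing with nuisance parameters, and Ramdas (2026) uses polynomial certificates to characterize sequential testability. Our self-normalizer is in the spirit of Ibragimov and Müller (2010).

Section 2 constructs the statistics and Section 3 states their properties. Section 4 treats time series and Section 5 concludes. All proofs are in Sections S1 and S2.

As for notation, $|\cdot|$ is the Euclidean norm of a vector, the order of a multi-index or the size of a set. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Hölder norm of order $s$ bounds all derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Unless stated otherwise, constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed quantities $k,s,\lambda,L,\epsilon,R,\tau$.

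## 2. Test statistics for high-dimensional independent data

Each $Y_{tj}$ takes values in a standard Borel space $\mathcal Y$. Let $\Theta=[-1,1]^k$ and let $\psi:\mathcal Y\times\Theta\to[-1,1]^k$ be known and measurable. The parameter $\theta(F)$ is the zero of

$$\Psi_F(x)=\int\psi(y,x)\,F(dy).$$

The $\tau$-quantile corresponds to $k=1$ and $\psi(y,x)=\mathbf 1\{y\le x\}-\tau$.

If $J$ approximates a point mass at zero, then $x\mapsto J(\Psi_F(x))$ is concentrated at $\theta(F)$. If $J$ is also a polynomial, this function can be estimated without bias. The construction has three steps.

**Step 1: A polynomial kernel.** Let $\bar s=\lceil s\rceil$ and $q=3\bar s+k$. For an integer $m\ge1$ put

$$\omega_m(u)=\left\{\frac{\sin(m\arcsin(u/4))}{mu/4}\right\}^{2q}\Big(1-\frac{u^2}{16}\Big)^m,\qquad \kappa(u)=m\,P_m(mu)\,\omega_m(u).$$

Here $P_m$ is the polynomial of degree at most $\bar s$ for which $\int_{-1}^1u^i\kappa(u)\,du=\mathbf 1\{i=0\}$, $0\le i\le\bar s$. The first factor of $\omega_m$ is a Jackson-type kernel. The second will control the effect of time-varying distributions. Set $J(u)=\prod_{i=1}^k\kappa(u_i)$.

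**Step 2: Contrasts from U-statistics of growing order.** A polynomial $P$ on $\mathbb R^k$ of degree at most $M$ has a unique *polar form* $P^{[M]}(z_1,\dots,z_M)$. This is the function that is symmetric, affine in each $z_i$, and equal to $P(u)$ when all $z_i=u$. For i.i.d. arguments it is the U-statistic for $P(Ez_1)$.

Fix an integer $R\ge3$. Cut the sample into $g=\lceil4/\epsilon\rceil$ consecutive segments of length $\lfloor n/g\rfloor$. Deal each segment cyclically into $2R$ subsamples of equal size $M\asymp n$, discarding remainders. For the $r$th subsample $\{t_1,\dots,t_M\}$ of segment $a$, define

$$\hat\pi_{a,r,j}(x)=J^{[M]}\big(\psi(Y_{t_1j},x),\dots,\psi(Y_{t_Mj},x)\big).$$

For $a\le g-2$ and $r\le R$, let $V_{a,r}\in\mathbb R^{kp}$ have blocks

$$V_{a,r,j}=\int_\Theta\int_\Theta(x-y)\,\hat\pi_{a,r,j}(x)\,\hat\pi_{a+2,R+r,j}(y)\,dx\,dy. \tag{2.1}$$

This estimates a positive multiple of the change in coordinate $j$ between segments $a$ and $a+2$. We do not divide by the total masses of the $\hat\pi$, because division would bring the bias back. Different pairs $(a,r)$ use disjoint observations.

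**Step 3: Self-normalization.** For each $a$, form the $\nu=R(R-1)/2$ inner products

$$W_{a,rr'}=V_{a,r}^TV_{a,r'},\qquad r<r'.$$

Let $\bar W_a$ and $S_a^2$ be their sample mean and sample variance. The two statistics are

$$T_n^\circ=\max_{a\le g-2}\bar W_a,\qquad T_n=\max_{a\le g-2}\frac{\sqrt\nu\,\bar W_a}{S_a}.$$

The first is used for the minimax bounds and the second for pivotal inference.

## 3. Theoretical properties

In this section $Y_1,\dots,Y_n$ are independent, and every $F_{tj}$ belongs to a class $\mathcal F$.

**Assumption 3.1.** There are $s>1$ and $\lambda,L>0$ such that every $F\in\mathcal F$ satisfies the following, for all $x,x'\in\Theta$.

- **A.1** $\Psi_F$ has Hölder norm of order $s$ at most $L$ on $\Theta$.
- **A.2** $(\Psi_F(x)-\Psi_F(x'))^T(x-x')\ge\lambda|x-x'|^2$, and $\Psi_F$ has a zero $\theta(F)\in[-1/2,1/2]^k$.
- **A.3** $\int|\psi(y,x)-\psi(y,x')|^2F(dy)\le L|x-x'|$.

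Let $\gamma_{jj'}$ be the maximal correlation between the series $(Y_{tj})_{t\le n}$ and $(Y_{tj'})_{t\le n}$, with $\gamma_{jj}=1$. For $d\in[1,p]$, we say that the *effective dimension* is at least $d$ if

$$\sum_{j,j'=1}^p\gamma_{jj'}^2\le p^2/d. \tag{3.1}$$

The risk of a test is the sum of its worst-case error probabilities under $\mathcal H_0$ and $\mathcal H_1(\rho)$, over all laws with marginals in $\mathcal F$ that satisfy (3.1). Let $\rho^*(n,p,d)$ be the infimum of the $\rho$ for which some test has risk at most $1/4$.

**Remark 3.2 (Discussion of the assumptions).** For quantiles, Assumption 3.1 asks that the quantile lie in a known interval, and that the density be bounded below and Hölder of order $s-1$ on a larger interval. No moments are needed.

Quantile regression corresponds to $\psi((y,z),x)=z(\mathbf 1\{y\le z^Tx\}-\tau)$ with $z\in[-1,1]^k$. It is covered when the conditional densities satisfy the same conditions on $[-k,k]$, the eigenvalues of $Ezz^T$ are bounded below, and the coefficient lies in $[-1/2,1/2]^k$.

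Condition (3.1) is void for $d=1$, and independent coordinates have $d=p$. For a Gaussian copula with correlation matrix $\Sigma$ one may take $d=p^2/\|\Sigma\|_F^2$. Then $p/(n\sqrt d)=\|\Sigma\|_F/n$, which is the detection scale of Wang et al. (2022).

### 3.1. Parameters that need no growth condition

Let $k=1$. Call $\theta$ a *ratio parameter* on $\mathcal F$ if there are bounded measurable $f_1,f_2$ and a one-to-one function $h$ such that, for all $F\in\mathcal F$, $\int f_2\,dF>0$ and

$$h(\theta(F))=\frac{\int f_1\,dF}{\int f_2\,dF}.$$

**Theorem 3.3.** *Let $k=1$. Let $\mathcal F$ be convex and satisfy Assumption 3.1, and let $\theta$ be nonconstant on $\mathcal F$.*

1. *If $\theta$ is a ratio parameter, there are $C,n_0$, depending also on $\mathcal F$ and $\psi$, such that*
$$\rho^*(n,p,d)\le\frac{Cp}{n\sqrt d}\qquad\text{for all }n\ge n_0\text{ and }1\le d\le p.$$
2. *Otherwise, for every $n\ge2$,*
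$$\liminf_{p\to\infty}\ p^{-3/4}\rho^*(n,p,p)>0 .$$

*The first case occurs if and only if the restrictions of the functions $\Psi_F$, $F\in\mathcal F$, to the interval $\theta(\mathcal F)$ span a space of dimension two.*

Smoothness does not decide between the two cases. For example, take the robust location score $\psi(y,x)=\tanh(x-y)$ and all laws on $[-1/2,1/2]$. Assumption 3.1 holds for every $s$. Distinct translates of $\tanh$ have distinct poles and are linearly independent, so the second case applies.

### 3.2. The minimax rate

Put

$$\Lambda=\min\{n,\log(nd)\},\qquad \rho_n=\frac{p}{n\sqrt d}+\frac{p}{(n\Lambda)^s}. \tag{3.2}$$

**Theorem 3.4.** *Let Assumption 3.1 hold, with any fixed $k$. Take $m=\lfloor c_1(n\Lambda)^{1/2}\rfloor$, where $c_1>0$ is a sufficiently small constant. For every $\alpha>0$ there are $C_1,C_2,n_0$, depending also on $\alpha$, with the following property. For all $n\ge n_0$ and $1\le d\le p$, the test that rejects when $T_n^\circ>C_1\rho_n$ has risk at most $\alpha$ against $\mathcal H_1(C_2\rho_n)$.*

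For $\tau\in(0,1)$ let $\tau_0=\min(\tau,1-\tau)$, and fix $\lambda\le\tau_0/8$ and $L\ge1$. Let $\mathcal Q_s$ be the class of all laws on $\mathbb R$ that satisfy A.1–A.3 for the $\tau$-quantile.

**Theorem 3.5.** *For $\mathcal F=\mathcal Q_s$ there is $n_0$ such that, uniformly in $n\ge n_0$ and $1\le d\le p$,*

$$\rho^*(n,p,d)\asymp\frac{p}{n\sqrt d}+\frac{p}{\{n\min(n,\log(nd))\}^{s}} .$$

**Remark 3.6 (Comparison with the mean).** For $d\asymp p$ there are three regimes.

| Dimension | Minimax squared separation for quantiles |
|---|---|
| $p\lesssim n^{2s-2}\log^{2s}n$ | $\sqrt p/n$ |
| $p\gtrsim n^{2s-2}\log^{2s}n$ and $\log p\le n$ | $p/(n\log p)^s$ |
| $\log p\ge n$ | $p/n^{2s}$ |

In the second regime, additional coordinates reduce the detectable shift per coordinate only logarithmically. In the third they no longer improve its order: a common shift of $cn^{-s}$ in every coordinate can be hidden exactly.

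The lower bounds use only one distributional change, at the known time $\lfloor n/2\rfloor$. Theorem 3.3(2) and the second term of Theorem 3.5 do rely on such a change being allowed under the null. They are not claims about the narrower null of identically distributed data.

### 3.3. Properties of the self-normalized test

Let $\zeta_t=(\psi(Y_{tj},\theta(F_{tj})))_{j\le p}\in\mathbb R^{kp}$ and $\Sigma_t=\operatorname{Cov}(\zeta_t)$. Let $H_{tj}$ be the Jacobian matrix of $\Psi_{F_{tj}}$ at its zero. We consider triangular arrays with $n\to\infty$.

**Assumption 3.7.**

- **B.1** $p\to\infty$, $\max_j\sum_{j'}\gamma_{jj'}\le L$, and $\operatorname{tr}\Sigma_t\ge\lambda p$ for all $t$.
- **B.2** $\sum_{i_1,\dots,i_4}\operatorname{cum}^2(\zeta_{ti_1},\dots,\zeta_{ti_4})\le Lp^2$ for all $t$.
- **B.3** $n^{-1}\sum_{t<n}\big(p^{-1/2}\|\Sigma_{t+1}-\Sigma_t\|_F+\max_j\|H_{t+1,j}-H_{tj}\|\big)\to0$.

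Condition B.2 is the fourth-order cumulant condition of Wang et al. (2022), applied to the scores. Condition B.3 allows gradual drift together with $o(n)$ abrupt changes of the distribution.

**Theorem 3.8.** *Let Assumptions 3.1 and 3.7 hold. Suppose $\sqrt n\le m\le c_1\sqrt{n\log n}$ and $p=o(m^{4s}/n^2)$.*

1. *Under $\mathcal H_0$, $T_n$ converges in distribution to the maximum of $g-2$ independent Student variables with $\nu-1$ degrees of freedom.*
2. *Under $\mathcal H_1(\rho)$ with $n\rho/\sqrt p\to\infty$, $T_n\to\infty$ in probability.*

The level-$\alpha$ critical value is thus the $(1-\alpha)^{1/(g-2)}$ quantile of a Student distribution. With the largest admissible $m$, the growth condition is $p=o(n^{2s-2}\log^{2s}n)$, which matches the transition in Remark 3.6. The choice $m=\lceil\sqrt n\rceil$ needs no knowledge of $\lambda$, $L$ or $d$, and allows $p=o(n^{2s-2})$.

## 4. Test statistics for high-dimensional time series

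We now drop independence over time and do not assume stationarity. Consider the bivariate series $(Y_{tj},Y_{tj'})_t$. Let $\beta_{jj'}(h)$ be the supremum over $t$ of the total variation distance between the joint law of its past up to $t$ and its future from $t+h$, and the product of their laws.

**Assumption 4.1.** $\beta_{jj'}(h)\le Le^{-\lambda h}$ for all $j,j'$ and $h\ge1$.

Only pairs of coordinates are restricted. Put $\ell=\lceil C_3\log(nd)\rceil$. Divide each segment into blocks of length $\ell$, and keep alternate blocks so that each retained block is followed by a discarded one. Deal the retained blocks into $2R$ subsamples of $M\asymp n/\ell$ blocks each.

In Step 2, replace each argument $\psi(Y_{t_ij},x)$ by the average of $\psi(Y_{tj},x)$ over the $i$th block. Project each $V_{a,r,j}$ onto the centered ball of radius $(nd)^{s+1}$, and form $T_n^\circ$ as before.

**Theorem 4.2.** *Replace independence over time by Assumption 4.1, and suppose $\log d\le n^{1/3}$. For $C_3$ sufficiently large and $c_1$ sufficiently small, Theorem 3.4 holds for the blocked statistic. Theorem 3.5 also holds in this range.*

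## 5. Summary and conclusion

The mean test of Wang et al. (2022) needs no growth condition, and among regular scalar Z-parameters this property extends exactly to ratio parameters. For marginal quantiles the cost of high dimension is the second term of (3.2).

Several questions remain. The dichotomy is proved only for scalar parameters, and we do not claim that the exponent $3/4$ is sharp. The threshold for $T_n^\circ$ depends on $d$ and on the constants of the model. The pivotal limit is proved only for independent observations. Shorter spacings and the estimation of change locations are not treated. Finally, the kernel and the sample splitting were chosen to make the proofs simple, and we have not studied their finite-sample performance.

## S1. Proofs for high-dimensional independent data

Put $\sigma=\min(s-1,1/4)$. Constants never depend on $m$, $M$ or the order $l$ of a derivative. The upper bounds rest on the following result for one coordinate, which is proved in Section S1.5.

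**Proposition S1.** *Let $Z_1,\dots,Z_M$ be independent, jointly measurable random maps from $\Theta$ to $[-1,1]^k$. Suppose that their means $\Psi_i$ satisfy A.1 and A.2 with a common zero $\theta$, and that $\xi_i=Z_i-\Psi_i$ satisfies*

$$E|\xi_i(x)|^2\lesssim v,\qquad E|\xi_i(x)-\xi_i(\theta)|^2\lesssim v|x-\theta|^{1/2}. \tag{S1}$$

*Let $H=M^{-1}\sum_iD\Psi_i(\theta)$, $b=1/\det H$ and $\hat\pi(x)=J^{[M]}(Z_1(x),\dots,Z_M(x))$. Put*

$$A=\int_\Theta(x-\theta)\hat\pi(x)\,dx,\qquad B=\int_\Theta\hat\pi(x)\,dx,\qquad A^\circ=-\frac bMH^{-1}\sum_iZ_i(\theta).$$

*There are constants $c_0,C_0$ such that, for $m\le c_0M$ and $\eta=m^{-\sigma}\exp(C_0m^2v/M)$,*

$$|EA|\lesssim m^{-s},\qquad |EB-b|\lesssim m^{-\sigma},\qquad E|A-EA-A^\circ|^2\lesssim\eta^2v/M,\qquad \operatorname{Var}B\lesssim\eta^2 .$$

By A.1 and A.2, both $b$ and the singular values of $H$ lie between positive constants. For independent observations, (S1) holds with $v=1$ by A.3.

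### S1.1. Proof of Theorem 3.4

Call $a$ *admissible* if $\theta_t$ is constant on segment $a$ and on segment $a+2$. Let $\delta$ be the first value minus the second. Under $\mathcal H_0$ every $a$ is admissible, with $\delta=0$. Segments have length at most $\epsilon n/4$. So under $\mathcal H_1(\rho)$, for large $n$, the segment containing the last time before the largest jump is segment $a+1$ for an admissible $a$ with $|\delta|^2\ge\rho$.

Fix an admissible $a$ and drop the indices $a,r$. Marking the second subsample with a tilde, (2.1) reads

$$V_j=V_j^{(1)}+V_j^{(2)},\qquad V_j^{(1)}=A_j\tilde B_j-\tilde A_jB_j,\qquad V_j^{(2)}=\delta_jB_j\tilde B_j .$$

For $\sqrt n\le m\le c_0M$ and large $n$, Proposition S1 and independence give

$$EV_j=w_j\delta_j+O(m^{-s}),\qquad w_j=b_j\tilde b_j+O(m^{-\sigma})\in[c,C], \tag{S2}$$

$$E|V_j^{(1)}|^2\lesssim(1+\eta^4)/n,\qquad \operatorname{tr}\operatorname{Cov}V_j^{(2)}\lesssim(\eta^2+\eta^4)|\delta_j|^2. \tag{S3}$$

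If each block $X_j$ of a random vector $X$ is a function of the $j$th series, the definition of $\gamma_{jj'}$ yields

$$\|\operatorname{Cov}X\|_F^2\le\sum_{j,j'}\gamma_{jj'}^2\operatorname{tr}(\operatorname{Cov}X_j)\operatorname{tr}(\operatorname{Cov}X_{j'}). \tag{S4}$$

Also $\operatorname{Cov}V\preceq2\operatorname{Cov}V^{(1)}+2\operatorname{Cov}V^{(2)}$, and the Frobenius norm is monotone on positive semidefinite matrices. Since $\gamma_{jj'}\le1$ and $|\delta_j|\le\sqrt k$,

$$\|\operatorname{Cov}V\|_F\lesssim(1+\eta^4)\frac p{n\sqrt d}+(\eta^2+\eta^4)\min\Big(|\delta|^2,\frac p{\sqrt d}\Big). \tag{S5}$$

Choose $c_1$ so small that $m\le c_0M$ and $\exp(C_0m^2v/M)\le(nd)^{\sigma/(4+32s)}$. For large $n$ we also have $m\ge\sqrt n$. There are two cases.

- If $d\le n^{8s}$, then $\eta\le n^{-\sigma/4}$.
- If $d>n^{8s}$, then $\eta^4\le d^{1/4}$, and (S5) is at most $Cpd^{-1/4}\le Cpn^{-2s}\le C\rho_n$.

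In both cases,

$$\sum_j|EV_j-w_j\delta_j|^2\lesssim\rho_n,\qquad\|\operatorname{Cov}V\|_F\lesssim\rho_n+n^{-\sigma/2}|\delta|^2. \tag{S6}$$

For independent vectors with means $\mu,\mu'$ and covariances $\Gamma,\Gamma'$, the inner product has variance $\operatorname{tr}(\Gamma\Gamma')+\mu^T\Gamma'\mu+\mu'^T\Gamma\mu'$. Hence each $W=W_{a,rr'}$ satisfies

$$\Big|EW-\sum_jw_{r,j}w_{r',j}|\delta_j|^2\Big|\lesssim\rho_n+\rho_n^{1/2}|\delta|,\qquad \operatorname{Var}W\lesssim\rho_n^2+\rho_n|\delta|^2+n^{-\sigma/2}|\delta|^4. \tag{S7}$$

Under $\mathcal H_0$ this gives $EW^2\lesssim\rho_n^2$. There are only $(g-2)\nu$ such variables, so the size is at most $\alpha/2$ for large $C_1$.

Now let $|\delta|^2\ge C_2\rho_n$ with $C_2$ large. Then $EW\ge c|\delta|^2\ge2C_1\rho_n$ and $\operatorname{Var}W/(EW)^2\lesssim C_2^{-1}+n^{-\sigma/2}$. Chebyshev's inequality completes the proof. $\square$

### S1.2. Proof of Theorem 3.3

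Constants in this proof may depend on $\mathcal F$ and $\psi$. By A.2, $\theta$ is continuous on finite-dimensional simplices in $\mathcal F$. So $\theta(\mathcal F)$ is an interval, with endpoints $x_-<x_+$. Let $\mathcal V$ be the span of the functions $\Psi_F$ on $[x_-,x_+]$. Two of them have different zeros, so $\dim\mathcal V\ge2$.

**Step 1: A ratio parameter has $\dim\mathcal V=2$.** Fix $x\in(x_-,x_+)$. The linear functionals $\phi_1(F)=\Psi_F(x)$ and $\phi_2(F)=\int(f_1-h(x)f_2)\,dF$ have the same zeros in $\mathcal F$, and $\phi_1$ takes both signs.

If $\phi_1(F)>0>\phi_1(G)$, both functionals vanish at the same mixture of $F$ and $G$. Hence $\phi_2(F)/\phi_1(F)=\phi_2(G)/\phi_1(G)\ne0$. It follows that $\phi_1=e(x)\phi_2$ on $\mathcal F$ for some number $e(x)$. On the open interval, every $\Psi_F$ therefore lies in the span of $e$ and $eh$. Continuity gives $\dim\mathcal V=2$.

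**Step 2: If $\dim\mathcal V=2$, then $\theta$ is a ratio parameter and part 1 holds.** Put

$$D_F=\Psi_F(x_+)-\Psi_F(x_-)\in[c,C],\qquad\varrho(F)=-\Psi_F(x_-)/D_F .$$

The endpoint values of $\Psi_F/D_F$ are $(-\varrho(F),1-\varrho(F))$. They approach $(0,1)$ as $\theta(F)\to x_-$, and $(-1,0)$ as $\theta(F)\to x_+$. So $\mathcal V$ has a basis $e_1,e_2$ with endpoint values $(0,1)$ and $(1,1)$, and $\Psi_F/D_F=e_1-\varrho(F)e_2$. Consequently

$$\Psi_G(\theta(F))/D_G=\{\varrho(F)-\varrho(G)\}\,e_2(\theta(F)).$$

By A.1 and A.2, the left side is $\theta(F)-\theta(G)$ times a factor in $[c,C]$. In particular, $e_2$ has no zero in $\theta(\mathcal F)$. It is continuous and equals one at both endpoints, so it lies between positive constants. Thus

$$\varrho(F)-\varrho(G)=w\{\theta(F)-\theta(G)\}\quad\text{for some }w=w(F,G)\in[c,C],$$

and $\theta$ is a ratio parameter.

Let $\hat\Psi_j$ and $\tilde\Psi_j$ be the averages of $\psi(Y_{tj},\cdot)$ over the two subsamples in (2.1). Replace (2.1) by

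$$V_j=\hat\Psi_j(x_+)\tilde\Psi_j(x_-)-\hat\Psi_j(x_-)\tilde\Psi_j(x_+).$$

The average laws $F,G$ of the two subsamples belong to $\mathcal F$. For admissible $a$,

$$EV_j=D_FD_G\{\varrho(F)-\varrho(G)\}=w_j\delta_j,\qquad w_j\in[c,C].$$

Also $\operatorname{Var}V_j\lesssim1/n$. By (S4), the bounds (S6) hold with $\rho_n$ replaced by $p/(n\sqrt d)$. The end of Section S1.1 gives part 1.

It remains to prove part 2 when $\dim\mathcal V\ge3$. From now on $n$ is fixed and constants may depend on it.

**Step 3: A plane curve.** There are $x_1<x_2<x_3$ in $(x_-,x_+)$ and $F_1,F_2,F_3\in\mathcal F$ with $\det[\Psi_{F_i}(x_l)]\ne0$. We can also arrange that $\theta(F_1)<x_1$ and $\theta(F_2)>x_3$. To see this, start from any triple satisfying these two inequalities and mix it with the original triple. The determinant is a nonzero polynomial in the mixing weight, so a small positive weight works.

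Identify the span $\mathcal E$ of $F_1,F_2,F_3$ with $\mathbb R^3$. Let $\mathcal T$ be the open triangle of their mixtures, and put

$$\chi(x)=(\Psi_{F_1}(x),\Psi_{F_2}(x),\Psi_{F_3}(x))\ne0 .$$

For $F\in\mathcal T$, we have $\theta(F)=x$ if and only if $\chi(x)^TF=0$. Let $\mathcal C$ be the Zariski closure of the arc $\{[\chi(x)]:x\in\theta(\mathcal T)\}$ in the complex projective plane.

The arc is connected and contains three noncollinear points. Hence $\mathcal C$ has no isolated points and is not a line. It is either the whole plane or a reduced curve of degree at least two.

A generic line meets a reduced plane curve in as many distinct points as its degree. The lines $\{z:z^TF=0\}$, $F\in\mathcal T$, are Zariski dense among all lines. We can therefore fix $F\in\mathcal T$ for which

$$\mathcal C_F=\{[z]\in\mathcal C:z^TF=0\}$$

has at least two points. One of them is $[\chi(\theta(F))]$.

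**Step 4: An alternative close to the span of the null.** For $G,G'\in\mathcal E$ write

$$P_{G,G'}=G^{\otimes\lfloor n/2\rfloor}\otimes G'^{\otimes\lceil n/2\rceil}\in\mathcal E^{\otimes n}.$$

Let $\mathcal N$ be the linear span of the null laws, that is, of the $P_{G,G'}$ with $G,G'\in\mathcal T$ and $\theta(G)=\theta(G')$.

Let $\phi$ be any linear functional on $\mathcal E^{\otimes n}$ that vanishes on $\mathcal N$. Then $\Phi(G,G')=\phi(P_{G,G'})$ is a polynomial, homogeneous in each argument, and we extend it to $\mathbb C^3\times\mathbb C^3$. Write $z^\perp=\{G\in\mathbb C^3:z^TG=0\}$.

For $x\in\theta(\mathcal T)$, $\Phi$ vanishes on a nonempty open set of real points of $\chi(x)^\perp\times\chi(x)^\perp$, and hence on that whole space. For fixed $u,u'\in\mathbb C^3$, the homogeneous polynomial $z\mapsto\Phi(z\times u,z\times u')$ thus vanishes on the arc, and so on $\mathcal C$. The cross products $z\times u$ fill out $z^\perp$. Therefore

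$$\Phi=0\quad\text{on }z^\perp\times z^\perp,\qquad\text{for every }[z]\in\mathcal C. \tag{S8}$$

We claim that there is $U\in\mathcal E$ of total mass zero, with $\chi(\theta(F))^TU\ne0$, such that $\Phi(F,F+tU)=O(t^3)$ for every such $\phi$.

- *Suppose $\mathcal C_F$ has at least three points.* By (S8), $U\mapsto\Phi(F,F+U)$ vanishes on three distinct planes through the origin. It is then divisible by a product of three linear forms. Take $U=G-F$ for any $G\in\mathcal T$ with $\theta(G)\ne\theta(F)$.
- *Suppose $\mathcal C_F$ has exactly two points.* It is invariant under conjugation and one point is real, so the other point $[z]$ is real. Take a real $U\ne0$ of mass zero in $z^\perp$. Then $\Phi(F,F+tU)=0$ by (S8). The vectors $F,U$ span $z^\perp$ and $[z]\ne[\chi(\theta(F))]$, so $\chi(\theta(F))^TU\ne0$.

This proves the claim. For small $t>0$, the laws $F\pm tU$ lie in $\mathcal T$, and $|\theta(F\pm tU)-\theta(F)|\ge ct$ by A.1. Put

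$$Q_t=\tfrac12(P_{F,F+tU}+P_{F,F-tU}).$$

The cubic terms cancel, so $\phi(Q_t)=O(t^4)$ for every $\phi$ as above. As $\mathcal E^{\otimes n}$ has finite dimension, $Q_t$ is within $O(t^4)$ of $\mathcal N$.

**Step 5: Two priors.** Let $N_1,\dots,N_K$ be null laws forming a basis of $\mathcal N$. Write $Q_t=\sum_ia_i(t)N_i+\Delta_t$, with bounded $a_i(t)$ and $\Delta_t=O(t^4)$. After moving the total mass of $\Delta_t$ to $N_1$, we have $\sum_ia_i(t)=1$.

For a fixed small $\omega>0$, both

$$\Pi_0=\frac1K\sum_iN_i\qquad\text{and}\qquad\Pi_1=\omega Q_t+\sum_i\Big(\frac1K-\omega a_i(t)\Big)N_i=\Pi_0+\omega\Delta_t$$

are mixtures with nonnegative weights. Every element of $\mathcal E^{\otimes n}$ has a bounded density with respect to $\Pi_0$, because $\mathcal T$ is open. Hence the chi-squared divergence of $\Pi_1$ from $\Pi_0$ is $O(t^8)$.

Draw the law of each coordinate series independently according to the weights of $\Pi_0$, or of $\Pi_1$. For $t=cp^{-1/8}$ with $c$ small, the two resulting distributions of the data are within $1/4$ in total variation.

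The first prior is supported on $\mathcal H_0$. Under the second, with probability tending to one, at least $\omega p/2$ coordinates change by at least $ct$. So it is asymptotically supported on $\mathcal H_1(c'p^{3/4})$. Every test then has risk at least $3/4-o(1)$. $\square$

### S1.3. Proof of Theorem 3.5

The upper bound is Theorem 3.4. For the lower bound, form as many groups of $\lfloor p/d\rfloor$ coordinates as possible. There are at most $2d$ groups, and they cover at least $p/2$ coordinates. Coordinates within a group are identical copies, and different groups are independent. Any remaining coordinates are independent and have no change. Then (3.1) holds.

Let $f_0=\tau_0/4$, and let $F_0$ be a smooth distribution function equal to $\tau+f_0x$ on $[-3,3]$. Let $w$ be smooth, equal to one on $[-1,1]$ and zero outside $[-3,3]$, with $|w'|\le1$. For $|u|\le1/2$ put

$$F_u=F_0-f_0uw.$$

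Then $F_u\in\mathcal Q_s$ has quantile $u$, and $dF_u/dF_0=1-uw'$. Moreover $\int w'\,dF_0=0$ and $I:=\int w'^2\,dF_0\le1/2$.

**The first term.** Compare no change from $F_0$ with a change at $\lfloor n/2\rfloor$ from $F_0$ to $F_{\pm a}$, using independent fair signs across groups. The second moment of the likelihood ratio is at most

$$\cosh(nIa^2)^{2d}\le\exp(dn^2a^4).$$

Taking $a^2=c/(n\sqrt d)$ with $c$ small gives $\rho^*\ge pa^2/2\gtrsim p/(n\sqrt d)$.

**The second term.** Put

$$N=\min\{n+1,\lceil\log(nd)\rceil\},\qquad h=\frac1{2\sqrt{nN}},\qquad u_i=(i-N/2)h,\quad0\le i\le N.$$

Let $\varphi$ be smooth, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. With $a=ch^s$, define

$$D(x)=a\sum_{i\text{ odd}}\varphi\Big(\frac{x-u_i}h\Big),\qquad G_u=F_u-f_0D .$$

For small $c$ and large $n$, we have $a\le h/2$, $|u_i|+h\le1/2$ and $|D'|\le1/2$, and $D$ has Hölder norm of order $s$ at most one. On $[-1,1]$,

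$$G_u(x)-\tau=f_0\{x-u-D(x)\}.$$

Thus $G_{u_i}\in\mathcal Q_s$. Its quantile is $u_i$ for even $i$, and $u_i+a$ for odd $i$.

Let $P_u$ be the law of a series that changes from $F_u$ to $G_u$ at $\lfloor n/2\rfloor$. Since $w'=0$ on the support of $D$, the likelihood ratio $\mathcal L_u=dP_u/dP_0$ satisfies

$$\mathcal L_u=\prod_{t=1}^n\{1-uw'(Y_t)\},\qquad E_{P_0}\mathcal L_u\mathcal L_{u'}=(1+Iuu')^n .$$

Let $\mu_0$ and $\mu_1$ put mass $2^{1-N}\binom Ni$ at $u_i$, for even and odd $i$ respectively. Their difference is a multiple of an $N$th finite difference, so their moments of order less than $N$ agree. Using $|u_i|\le Nh/2$ and $\binom nl\le(en/l)^l$,

$$\begin{aligned}
E_{P_0}\Big(\int\mathcal L_u\,d(\mu_0-\mu_1)\Big)^2&=\sum_{l=N}^n\binom nlI^l\Big(\int u^l\,d(\mu_0-\mu_1)\Big)^2\\
&\le4\sum_{l\ge N}\Big(\frac{enNh^2}8\Big)^l\le8e^{-2N}.
\end{aligned}$$

If $N=n+1$, the first sum is empty and the two mixtures coincide. In either case they are within $2/(nd)$ in total variation.

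Draw $u$ independently across groups from $\mu_0$, or from $\mu_1$. The resulting distributions of the data are within $4/n$ in total variation. The first prior is supported on $\mathcal H_0$ and the second on $\mathcal H_1(pa^2/2)$. Since $N\le2\Lambda$, we obtain $\rho^*\gtrsim p(n\Lambda)^{-s}$. $\square$

### S1.4. Proof of Theorem 3.8

By B.1, (3.1) holds with $d\asymp p$. The conditions on $m$ and $p$ give $\eta\le n^{-\sigma/4}$ and $pm^{-2s}=o(\sqrt p/n)$.

Subsamples of a segment are interleaved. By B.3, their averages of $H_{tj}$ therefore differ by $o(1)$, uniformly in $j$. Their averages of $\Sigma_t$ differ by $o(\sqrt p)$ in Frobenius norm. By B.1, $\|\Sigma_t\|\lesssim1$.

**Part 2.** The bounds (S6) and (S7) hold with $\sqrt p/n$ in place of $\rho_n$. By (S2), $w_{r,j}=w_{1,j}+o(1)$ uniformly in $j$. For the admissible $a$ attached to the largest jump, each $W_{a,rr'}$ therefore equals $\{1+o_P(1)\}\sum_jw_{1,j}^2|\delta_j|^2$. Hence $\bar W_a/S_a\to\infty$ in probability.

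**Part 1.** Fix $a$. Let $V_r^\circ$ have blocks $A_j^\circ\tilde b_j-\tilde A_j^\circ b_j$, and put $\Delta_r=V_r-V_r^\circ$. Then

$$\Delta_{r,j}=(A_j-A_j^\circ)\tilde B_j+A_j^\circ(\tilde B_j-\tilde b_j)-(\tilde A_j-\tilde A_j^\circ)B_j-\tilde A_j^\circ(B_j-b_j).$$

By Proposition S1, $E|\Delta_{r,j}|^2=o(1/n)$ uniformly in $j$. Also $|E\Delta_r|^2\lesssim pm^{-2s}$. With (S4), this gives

$$\|E\Delta_r\Delta_r^T\|_F=o(\sqrt p/n),\qquad\|EV_r^\circ V_r^{\circ T}\|_F\lesssim\sqrt p/n .$$

For independent vectors, $E(X^TX')^2\le\|EXX^T\|_F\|EX'X'^T\|_F$. Hence

$$W_{a,rr'}=V_r^{\circ T}V_{r'}^\circ+o_P(\sqrt p/n).$$

We can write $V_r^\circ=M^{-1}\sum_{t\in I_r}X_t$, where the sets $I_r$ are disjoint and have $2M$ elements each. Here $X_t$ is $\zeta_t$ multiplied by a block-diagonal matrix that depends only on the subsample and has singular values in $[c,C]$. For $\Omega_r=M\operatorname{Cov}V_r^\circ$, the opening observations and B.1 give

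$$\|\Omega_r\|_F^2\asymp p,\qquad\|\Omega_r-\Omega_1\|_F=o(\sqrt p).$$

Fix real $c_{rr'}$, not all zero, and write

$$\sum_{r<r'}c_{rr'}\frac{MV_r^{\circ T}V_{r'}^\circ}{\|\Omega_1\|_F}=\sum_{t<u}U_{tu},$$

where $U_{tu}=U_{ut}$ is a bounded multiple of $X_t^TX_u/(n\sqrt p)$. The variance tends to $\sum c_{rr'}^2$. Each $U_{tu}$ has conditional mean zero given either argument.

By de Jong (1987, Proposition 3.2), such a sum is asymptotically normal if the three sums

$$\sum EU_{tu}^4,\qquad\sum EU_{tu}^2U_{tv}^2,\qquad\sum EU_{tu}U_{uv}U_{vw}U_{wt},$$

taken over distinct indices, are of smaller order than its squared variance.

By B.2 and the moment-cumulant formula, the fourth-moment tensor of $X_t$ has Frobenius norm $O(p)$. So $E(X_t^TX_u)^4\lesssim p^2$, and the first two sums are $O(n^{-2})$ and $O(n^{-1})$. The trace of a product of four of the matrices $\operatorname{Cov}X_t$ is $O(p)$, so the third sum is $O(1/p)$.

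By the Cramér–Wold device, the $\nu$ variables $MW_{a,rr'}/\|\Omega_1\|_F$ converge jointly to independent standard normals. Thus $\sqrt\nu\,\bar W_a/S_a$ has a Student limit. Different values of $a$ use disjoint data and are independent. $\square$

### S1.5. Proof of Proposition S1

We need one lemma on the kernel and one on its polar form at unequal arguments.

**Lemma S2.** *The kernel $\kappa$ is a well-defined polynomial of degree at most $(2q+2)m$. For every multi-index $\alpha$, with $l=|\alpha|$, and every $u\in[-1,1]^k$,*

$$|\partial^\alpha J(u)|\le C^{l+1}m^{k+l}(1+m|u|)^{-q}e^{-m|u|^2/16}. \tag{S9}$$

*If $\{|u|<\lambda/2\}\subset\Omega\subset[-1,1]^k$, $\Omega$ is measurable, and $|\beta|\le\min(l+\bar s,3\bar s)$, then*

$$\Big|\int_\Omega u^\beta\partial^\alpha J(u)\,du-(-1)^l\alpha!\,\mathbf 1\{\beta=\alpha\}\Big|\le C^{l+1}m^le^{-cm}. \tag{S10}$$

*Proof.* We have $2\sin^2(m\arcsin y)=1-\mathsf T_m(1-2y^2)$, where $\mathsf T_m$ is the Chebyshev polynomial. So $\omega_m$ is a polynomial of degree $2q(m-1)+2m$.

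The equations defining $P_m$ have the positive definite matrix

$$\Big(\int_{-m}^my^{i+i'}\omega_m(y/m)\,dy\Big)_{0\le i,i'\le\bar s}.$$

By dominated convergence, it tends to the corresponding moment matrix of $\{\sin(y/4)/(y/4)\}^{2q}$, which is also positive definite. So $P_m$ exists and has bounded coefficients.

On the complex disc $|z|\le2$, the function $\arcsin(z/4)$ has derivative bounded by one and is real on the real axis. Since $|\sin z|\le\min(1,|z|)e^{|\operatorname{Im}z|}$,

$$\left|\frac{\sin(m\arcsin(z/4))}{mz/4}\right|\le\frac{8e^{m|\operatorname{Im}z|}}{1+m|z|}.$$

For real $|u|\le1$ we also have $|1-z^2/16|\le\exp(-u^2/16+|z-u|)$.

Let $l\le(2q+2)m$. On the circle $|z-u|=l/\{(2q+2)m\}$, we have $1+m|u|\le(1+l)(1+m|z|)$, and therefore

$$|\kappa(z)|\le C^{l+1}m(1+m|u|)^{-q}e^{-mu^2/16}.$$

Cauchy's estimate gives (S9) for $k=1$, and higher derivatives vanish. Taking products gives (S9) for all $k$.

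For (S10), replace $\Omega$ by the cube, which costs at most $C^{l+1}m^le^{-cm}$ by (S9). The integral then factorizes, and we integrate by parts in each variable. Since $|\beta|\le3\bar s$, there are boundedly many boundary terms, and (S9) bounds their contribution in the same way. What remains is $(-1)^l\int(\partial^\alpha u^\beta)J(u)\,du$. Here $\partial^\alpha u^\beta$ is a multiple of a monomial of degree at most $\bar s$, so the moment conditions on $\kappa$ apply. $\square$

For $|\beta|\le M$, let $E_\beta(z_1,\dots,z_M)$ be $(M-|\beta|)!/M!$ times the coefficient of $y^\beta$ in $\prod_i(1+y^Tz_i)$. These functions span the symmetric functions that are affine in each argument, and $E_\beta(u,\dots,u)=u^\beta/\beta!$. This proves existence and uniqueness of polar forms. Uniqueness gives, for any $u$,

$$P^{[M]}(z_1,\dots,z_M)=\sum_\beta\partial^\beta P(u)\,E_\beta(z_1-u,\dots,z_M-u). \tag{S11}$$

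Suppose $\sum_iz_i=0$ and $\max_i|z_i|\le D$. The inequality $|1+a|^2\le\exp(2\operatorname{Re}a+|a|^2)$ gives

$$\Big|\prod_i(1+y^Tz_i)\Big|\le\exp(MD^2|y|^2/2),\qquad y\in\mathbb C^k.$$

Put $h=|\beta|\ge1$. Apply Cauchy's estimate on the polydisc with squared radii $h/(kMD^2)$, and use $M!/(M-h)!\ge(M/e)^h$. This yields

$$|E_\beta(z_1,\dots,z_M)|\le\Big(\frac{e^3kD^2}{Mh}\Big)^{h/2}. \tag{S12}$$

**Lemma S3.** *Let $\Psi_i,\theta,H,b$ be as in Proposition S1, and let $m/M$ be at most a sufficiently small constant. Put $G_\alpha(x)=(\partial^\alpha J)^{[M]}(\Psi_1(x),\dots,\Psi_M(x))$ and $l=|\alpha|$. Then, with integrals over $\Theta$,*

- (a) $|G_\alpha(x)|\le C^{l+1}m^{k+l}(1+m|x-\theta|)^{-q}$;
- (b) $\big|\int G_\alpha\,dx-b\,\mathbf 1\{l=0\}\big|\le C^{l+1}m^{l-\sigma}$;
- (c) $\big|\int(x-\theta)G_\alpha\,dx+bH^{-1}\alpha\,\mathbf 1\{l=1\}\big|\le C^{l+1}m^{l-1-\sigma}$;
- (d) $\big|\int(x-\theta)G_0\,dx\big|\le Cm^{-s}$.

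*Proof.* Let $\bar\Psi$ be the average of the $\Psi_i$. Put $u=\bar\Psi(x)$ and $z_i=\Psi_i(x)-u$. Because the zero is common, $|u|\asymp|x-\theta|$ and $|z_i|\le C|u|$. By (S11),

$$G_\alpha(x)=\sum_\beta\partial^{\alpha+\beta}J(u)\,E_\beta(z), \tag{S13}$$

and the terms with $|\beta|=1$ vanish.

There are at most $k^h$ terms with $|\beta|=h$. By (S9) and (S12), their absolute sum is at most the right side of (S9) times $(w/h)^{h/2}$, where $w=Cm^2|u|^2/M$. Since $(w/i)^{i/2}\le2^{-i}e^w$ for all $i\ge0$,

$$\sum_{h\ge h_0}(w/h)^{h/2}\le2w^{h_0/2}e^w.$$

For small $m/M$, the factor $e^{-m|u|^2/16}$ in (S9) absorbs $e^w$. So for $h_0\in\{0,2,2\bar s\}$, the terms of (S13) with $|\beta|\ge h_0$ have absolute sum at most

$$C^{l+1}m^{k+l}M^{-h_0/2}(1+m|u|)^{h_0-q}. \tag{S14}$$

Taking $h_0=0$ proves (a).

We now change variables from $x$ to $u$. By A.2, $\bar\Psi$ is injective. Its image $\Omega$ contains every $u$ with $|u|<\lambda/2$. Indeed, for such $u$ we have $(\bar\Psi(x)-u)^T(x-\theta)>0$ on the sphere $|x-\theta|=1/2$, and Brouwer's theorem gives a solution of $\bar\Psi(x)=u$ inside it.

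Write $dx=\mathcal J(u)\,du$. Then

$$\mathcal J(u)=b+O(|u|^\sigma),\qquad(x-\theta)\mathcal J(u)=bH^{-1}u+O(|u|^{1+\sigma}).$$

Apply (S9) and (S10) to the term $\beta=0$ of (S13), and (S14) with $h_0=2$ to the rest. As $M^{-1}\le m^{-\sigma}$, this proves (b) and (c).

For (d), (S14) shows that the terms with $|\beta|\ge2\bar s$ contribute $O(M^{-\bar s})=O(m^{-s})$. Consider one of the finitely many terms with $h=|\beta|<2\bar s$.

By the inverse function theorem, $x-\theta$ and the $z_i$ are functions of $u$ with bounded Hölder norm of order $s$ on a fixed neighborhood of zero. They vanish at zero. The Jacobian $\mathcal J$ has bounded Hölder norm of order $s-1$ there. Also, $\beta!E_\beta(z)$ is an average of products of $h$ components of the $z_i$. Multiplying Taylor expansions gives

$$(x-\theta)E_\beta(z)\mathcal J(u)=P_\beta(u)+O(|u|^{h+s}),$$

where $P_\beta$ has bounded coefficients and only monomials of degree in $[h+1,h+s)$. The expansion extends to all of $\Omega$ by boundedness.

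By (S10), the integral of $P_\beta\,\partial^\beta J$ is exponentially small. By (S9), the remainder contributes at most

$$Cm^{k+h}\int_{\mathbb R^k}|u|^{h+s}(1+m|u|)^{-q}\,du\le Cm^{-s},$$

since $q>h+s+k$. $\square$

**Completion of the proof.** The polar form is affine in each argument and the $Z_i$ are independent, so $E\hat\pi=G_0$. The bounds on $EA$ and $EB$ follow from (d) and (b).

By uniqueness, the derivative of $P^{[M]}$ in component $\iota$ of one argument is $M^{-1}(\partial_\iota P)^{[M-1]}$, evaluated at the other arguments. Expanding in the $\xi_i$ therefore gives the Hoeffding decomposition

$$\hat\pi(x)=\sum_{S\subset\{1,\dots,M\}}\frac{(M-|S|)!}{M!}\sum_{\iota\in\{1,\dots,k\}^S}G_{S,\iota}(x)\prod_{i\in S}\xi_{i,\iota_i}(x).$$

Here $G_{S,\iota}$ is the polar form of $(\prod_{i\in S}\partial_{\iota_i})J$, evaluated at $(\Psi_i(x))_{i\notin S}$. Take $c_0$ so small that $\deg J\le M/2$ and Lemma S3 applies to any $M/2$ or more of the $\Psi_i$. Only sets with $l=|S|\le M/2$ contribute.

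Let $A_S$ and $B_S$ be the corresponding terms of $A$ and $B$. Terms with different $S$ are orthogonal. For $l\ge1$, telescoping, independence and (S1) give

$$\Big\|\prod_{i\in S}\xi_{i,\iota_i}(x)-\prod_{i\in S}\xi_{i,\iota_i}(\theta)\Big\|_{L^2}\le C^lv^{l/2}|x-\theta|^{1/4}.$$

Integrate this difference using (a) and Minkowski's inequality. Integrate the product at $\theta$ using (b) and (c). When $l=1$, leaving out one $\Psi_i$ changes $bH^{-1}$ by $O(1/M)$.

Put $A_{\{i\}}^\circ=-bH^{-1}Z_i(\theta)/M$, and $A_S^\circ=0$ for $l\ge2$. We obtain

$$\|B_S\|_{L^2}+m\|A_S-A_S^\circ\|_{L^2}\le\frac{(M-l)!}{M!}\,C^lv^{l/2}m^{l-\sigma}.$$

Finally, $\binom Ml\{(M-l)!/M!\}^2\le(2/M)^l/l!$ for $l\le M/2$. Hence

$$\operatorname{Var}B+m^2E|A-EA-A^\circ|^2\le m^{-2\sigma}\sum_{l\ge1}\frac{y^l}{l!},\qquad y=\frac{Cm^2v}M .$$

The sum is at most $\min(1,y)e^y$, which gives both remaining bounds. $\square$

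## S2. Proof of the result for high-dimensional time series

**Proof of Theorem 4.2.** Independent sequences satisfy Assumption 4.1, so the lower bound is inherited from Theorem 3.5.

For the upper bound, put $K=(nd)^{s+1}$ and choose $C_3$ so that

$$nLe^{-\lambda\ell}\le K^{-4}n^{-4s}. \tag{S15}$$

**Independent blocks.** First work under the law $P^\circ$ in which the retained blocks are independent and each keeps its original distribution. The maximal correlation between two sequences formed from independent pairs is the largest maximal correlation of those pairs [Witsenhausen (1975)]. So (3.1) still holds under $P^\circ$.

For bounded functions $f,f'$ of observations $h$ steps apart in coordinate $j$,

$$|\operatorname{Cov}(f,f')|\le4\|f\|_\infty\|f'\|_\infty\,\beta_{jj}(h).$$

With A.3, the centered block averages therefore satisfy $E|\xi_i(x)|^2\lesssim1/\ell$ and

$$E|\xi_i(x)-\xi_i(\theta)|^2\lesssim\frac1\ell\sum_{h\ge0}\min(|x-\theta|,e^{-\lambda h})\lesssim\frac{|x-\theta|^{1/2}}\ell .$$

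Thus (S1) holds with $v=1/\ell$, and $M/v\asymp n$ as before. For admissible $a$, the block means within a subsample satisfy A.1 and A.2 with a common zero. For large $n$ we have $\Lambda=\log(nd)\le2n^{1/3}$, so

$$m/M\lesssim c_1C_3\Lambda^{3/2}n^{-1/2}\lesssim c_1C_3.$$

Hence Proposition S1 applies for small $c_1$, and (S2) and (S3) hold.

**Projection.** Let $\Pi$ be the projection onto the ball of radius $K$. As in Section S1.1, $\eta^4\le d^{1/4}$. Therefore

$$|E\Pi V_j-EV_j|\le E|V_j|^2/K\lesssim n^{-s}\le m^{-s}.$$

Write $\Pi V_j=(\Pi V_j-\Pi V_j^{(2)})+\Pi V_j^{(2)}$. Since $\Pi$ is a contraction, the first term has norm at most $|V_j^{(1)}|$, and the second has total variance at most that of $V_j^{(2)}$. So (S2) and (S3) survive the projection, and (S7) holds under $P^\circ$.

**Return to the true law.** Fix two coordinates. By induction on the number of retained blocks, their joint law on these blocks is within $nLe^{-\lambda\ell}$ in total variation of the corresponding law under $P^\circ$.

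The variable $W$ is a sum of $p$ terms bounded by $K^2$, each involving one coordinate. Its square is a sum of $p^2$ terms bounded by $K^4$, each involving at most two coordinates. By (S15), passing to the true law changes $EW$ by $O(pn^{-4s})$ and $\operatorname{Var}W$ by $O(p^2n^{-4s})$.

Since $\rho_n\ge pn^{-2s}$, (S7) remains valid. The proof ends as in Section S1.1. $\square$
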